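\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,a4wide,enumitem,hyperref}
\usepackage[utf8]{inputenc}

\def\E{\mathbb{E}}
\def\P{\mathbb{P}}
\def\R{\mathbb{R}}
\def\Z{\mathbb{Z}}
\def\rmi{\mathrm{i}}
\def\rme{\mathrm{e}}
\def\rmd{\mathrm{d}}
\def\1{\mathbf{1}}
\def\var{\mathrm{Var}}
\def\cov{\mathrm{Cov}}
\def\KL{\mathrm{KL}}

\newtheorem{theo}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\newtheorem{Rem}{Remark}

\begin{document}

\title{Polynomial minimax rates for estimating the L\'evy seed of long range
dependent discrete time trawl processes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}\noindent
The spectral density of a trawl process with a L\'evy seed of unit variance
does not depend on the seed. We study how accurately the seed can be recovered
from $n$ consecutive observations. With independent observations, a Brownian
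component is known to force logarithmic rates for L\'evy densities of finite
smoothness. We show that long memory removes this obstruction. Let the seed have
a bounded fourth cumulant, and let the trawl sequence be non-increasing, with
$a_0>a_1$ and $a_j\sim cj^{-\alpha}$. In the long range dependent case
$1<\alpha<2$, the minimax integrated squared risk for the $x^2$-weighted L\'evy
density over a Sobolev ball of order $s$ is of exact order
$n^{-2s/(2s+1+2\alpha/(\alpha-1))}$. We also find the exact orders for
$2\leq\alpha\leq3$ and for exponential trawls, where the rate is logarithmic.
Among these trawls the problem is easiest at $\alpha=2$, the boundary of long
memory. For $1<\alpha\leq3$ we further determine, without any smoothness
assumption, the minimax risk for the second derivative of the L\'evy exponent at
each frequency $|u|\geq1$. The estimator is an explicit ratio of a tilted and an
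ordinary covariance, and involves the trawl sequence only through its tuning
parameters.
\end{abstract}

\medskip
\noindent{\it Keywords:} trawl processes; long memory; L\'evy measure;
deconvolution; minimax rates

\noindent{\it MSC:} 62M10; 62G05; 62C20; 60G51

\section{Introduction}\label{sec:intro}

Given independent copies $(\gamma_k)_{k\in\Z}$ of a \emph{seed process}
$\gamma$ and a \emph{trawl sequence} $(a_j)_{j\geq0}$, the discrete time trawl
process of \cite{DJLS} is
\begin{equation}\label{eq:trawl}
X_k=\sum_{j=0}^\infty\gamma_{k-j}(a_j)\;,\qquad k\in\Z\;.
\end{equation}
Two assumptions are in force throughout.
\begin{enumerate}[label=(A-\arabic*),series=hyp]
\item\label{A:seed} The seed is a L\'evy process with $\var\,\gamma(1)=1$ and
$\E\,\gamma(1)^4<\infty$.
\item\label{A:trawl} The sequence $(a_j)$ is non-increasing and summable, and
$a_0>a_1$.
\end{enumerate}
Fixing the variance is only a normalization, since a linear change of time in
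$\gamma$ can be absorbed in $(a_j)$. The condition $a_0>a_1$ is used only for
lower bounds. The process $X$ is stationary, with covariance function
\begin{equation}\label{eq:cov}
r(k)=\cov(X_0,X_k)=\sum_{j\geq k}a_j\;,\qquad k\geq0\;.
\end{equation}
We consider two kinds of decay.
\begin{enumerate}[resume*=hyp]
\item\label{A:power} For some $c>0$ and $\alpha>1$,
$a_j=c\,j^{-\alpha}(1+o(1))$ as $j\to\infty$.
\item\label{A:exp} For some $b,c>0$, $a_j=c\,\rme^{-bj}$ for all $j\geq0$.
\end{enumerate}
Under~\ref{A:power} with $1<\alpha<2$, the process is long range dependent and
its memory parameter is $d=1-\alpha/2$.

Doukhan, Roueff and Rynkiewicz \cite{DRR} proved that the spectral density of a
trawl process can be estimated consistently. They stress that processes with the
same spectrum may behave very differently. For example, partial sums converge to
a fractional Brownian motion when the seed is Brownian, and to a stable process
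when it is Poisson \cite{DJLS}. The seed is responsible for these differences,
and by~\eqref{eq:cov} the spectrum says nothing about it. We ask how much the
sample $X_1,\dots,X_n$ says about it.

Write $\E\,\rme^{\rmi u\gamma(t)}=\rme^{t\psi(u)}$. Let $\sigma^2$ be the
variance of the Brownian component of $\gamma$ and let $\nu$ be its L\'evy
measure. Up to its mean, the seed is described by Kolmogorov's canonical measure
$K$, which is a probability measure, or by the characteristic function $\chi$ of
$K$:
\begin{equation}\label{eq:K}
K(\rmd x)=\sigma^2\delta_0(\rmd x)+x^2\nu(\rmd x)\;,\qquad
\chi(u)=\int\rme^{\rmi ux}K(\rmd x)=-\psi''(u)\;.
\end{equation}
When $x^2\nu(\rmd x)$ has a density, we denote it by $g$.

If $a_j=0$ for $j\geq1$, the $X_k$ are independent increments of $\gamma$, and
the estimation of $K$ is a classical inverse problem. As soon as $\sigma>0$ it
is severely ill-posed, in the same way as Gaussian deconvolution \cite{Fan}. The
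minimax rates under finite smoothness are then powers of $\ln n$, see Neumann
and Rei\ss\ \cite{NR} and Gugushvili \cite{Gug}. For dependent data, the closest
work is that of Belomestny, Panov and Woerner \cite{BPW}. They treat L\'evy
driven moving averages with a known, exponentially decaying kernel, and also
obtain logarithmic rates. For trawl processes, parametric inference is developed
in \cite{BLSV,BeLSV}. Nonparametric estimation of the trawl function \cite{SV}
and tests of Gaussianity \cite{NS} have been studied when the sampling step
tends to zero.

We keep the sampling step fixed and show that, under~\ref{A:power}, the problem
is only mildly ill-posed. For $1<\alpha<2$, $|u|\geq1$ and seeds with a bounded
fourth cumulant, the minimax quadratic risk for $\chi(u)$ is of order
\[
1\wedge\frac{|u|^{2\alpha/(\alpha-1)}}{n}\;.
\]
The exponent has a simple interpretation. Each jump of a seed adds a rectangular
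pulse to the path of $X$. By averaging, the height of a pulse of length $L$ can
be read through the Gaussian noise with an error of order $L^{(1-\alpha)/2}$.
The frequency $u$ therefore calls for pulses of length
$L\approx|u|^{2/(\alpha-1)}$, and the sample contains about $nL^{-\alpha}$ of
them. The same effective sample size governs the estimation of $\alpha$ in
\cite{FRS}.

This picture does not directly give an estimator. The pulses are not observed,
infinitely many of them may overlap, and the law of their lengths is unknown. We
use an exact identity instead. Fix an integer $L\geq1$ and put
$N=\lfloor n/(6L)\rfloor$. For $t=1,\dots,N$, cut the window
$W_t=\{6L(t-1)+1,\dots,6Lt\}$ into six consecutive blocks of length $L$. Let
$\bar X_{t,1},\dots,\bar X_{t,6}$ be the means of $X$ over these blocks, and set
\begin{equation}\label{eq:ABY}
A_t=\bar X_{t,2}-\bar X_{t,1}\;,\qquad
B_t=\bar X_{t,4}-\bar X_{t,5}\;,\qquad
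Y_t=\bar X_{t,3}-\bar X_{t,6}\;.
\end{equation}
We prove that tilting the probability by $\rme^{\rmi uY_t}$ multiplies the
covariance of $A_t$ and $B_t$ by exactly $\chi(u)$, for every $L$ and every
sequence satisfying~\ref{A:trawl}. Accordingly, we define
\begin{equation}\label{eq:est}
\langle F\rangle_u=\frac{\sum_{t=1}^NF_t\,\rme^{\rmi uY_t}}
{\sum_{t=1}^N\rme^{\rmi uY_t}}\;,\quad
\widehat C_L(u)=\langle AB\rangle_u-\langle A\rangle_u\langle B\rangle_u\;,\quad
\widehat\chi_L(u)=\Pi\left(\frac{\widehat C_L(u)}{\widehat C_L(0)}\right),
\end{equation}
where $\Pi$ is the projection onto the closed unit disc. We set
$\widehat\chi_L(u)=0$ if $N=0$ or if a denominator vanishes. Given a cut-off
$U\geq1$, we estimate $g$ by
\begin{equation}\label{eq:ghat}
\widehat g_{L,U}(x)=\frac1{2\pi}\int_{-U}^U\rme^{-\rmi ux}
\left(\widehat\chi_L(u)-\widetilde\sigma^2\right)\rmd u\;,\qquad
\widetilde\sigma^2=\frac1U\int_U^{2U}\mathrm{Re}\,\widehat\chi_L(u)\,\rmd u\;.
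\end{equation}
For the matching lower bounds, we must show that the many short pulses carry no
more information than the few long ones. We do this by sharing out the Gaussian
part of $X$ among the pulses, so that each height is blurred by its own
independent noise.

Several ingredients come from earlier work. Estimation through $\psi''$ is used
in \cite{NR,Gug}. Identifying a common factor from derivatives of a joint
log-characteristic function is an idea from repeated measurement models, see
Kotlarski \cite{Kot} and, for mixed second derivatives, Bonhomme and Robin
\cite{BR}. The decomposition of a trawl process into independent slices is
standard, see \cite{LV}. So is the use of oscillating perturbations of a heavy
tailed density in lower bounds for deconvolution \cite{Fan}.

Section~\ref{sec:main} states the results and Section~\ref{sec:examples} applies
them to some usual seeds and trawls. Section~\ref{sec:tools} establishes the
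covariance identity and the other structural facts that we need. The remaining
proofs are in Section~\ref{sec:proofs}, and Section~\ref{sec:conclusion} lists
what is left open.

\section{Main results}\label{sec:main}

We write $h^*(u)=\int\rme^{\rmi ux}h(x)\,\rmd x$, and $\|\cdot\|$ is the norm of
$L^2(\R)$ or $\ell^2(\Z)$. Let $\kappa=\int x^4\nu(\rmd x)$ be the fourth
cumulant of $\gamma(1)$. For $M>0$, let $\mathcal S(M)$ be the class of seeds
satisfying~\ref{A:seed} with $\kappa\leq M$. For $s>0$, let $\mathcal S(s,M)$ be
the subclass of those for which $g$ exists and
\[
\int(1+u^2)^s\,|g^*(u)|^2\,\rmd u\leq M\;.
\]
In both classes the mean of the seed and $\sigma\in[0,1]$ are unknown, and $\nu$
may be infinite. The constants in $\lesssim$, $\gtrsim$ and $\asymp$ may depend
on the trawl sequence and on the parameters of the class. They do not depend on
$n$, $u$, $U$, $L$ or the seed. Infima in minimax risks are over all measurable
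functions of $X_1,\dots,X_n$.

\subsection{A risk bound for general trawl sequences}

Set
\[
C_L=\cov(A_1,B_1)\;,\qquad V_L=\var\,\bar X_{1,1}\;,\qquad
\varphi_L(u)=\E\,\rme^{\rmi uY_1}\;.
\]
The first bound needs no assumption on the rate of decay of $(a_j)$. It is
proved in Section~\ref{sec:proof-risk}.

\begin{prop}\label{prop:risk}
Assume~\ref{A:seed} and~\ref{A:trawl}, and let $L$ be such that $C_L>0$. For all
$n\geq1$ and $u\in\R$, we have $|\varphi_L(u)|\geq\rme^{-u^2V_L}$ and
\[
\E\,|\widehat\chi_L(u)-\chi(u)|^2\leq
\frac{C\,L}{n\,|\varphi_L(u)|^6}\;\frac{\kappa\,C_L+V_L^2}{C_L^2}\;,
\]
where $C$ is an absolute constant.
\end{prop}

\subsection{Minimax rates}

Under~\ref{A:power}, define for $U\geq1$
\begin{equation}\label{eq:omega}
\omega(U)=\begin{cases}
U^{2\alpha/(\alpha-1)}&\text{if }1<\alpha<2\;,\\
U^4(1+\ln U)^2&\text{if }\alpha=2\;,\\
U^{2\alpha}&\text{if }\alpha>2\;.
\end{cases}
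\end{equation}
For $\alpha\leq3$, this is the order of the number of observations needed to
learn $\chi$ at frequency $U$.

\begin{theo}\label{theo:chi}
Assume~\ref{A:trawl} and~\ref{A:power} with $1<\alpha\leq3$, and let $M>0$. For
all $n\geq1$ and $|u|\geq1$,
\[
\inf_{\widetilde\chi}\ \sup_{\mathcal S(M)}\ \E\,|\widetilde\chi-\chi(u)|^2
\ \asymp\ 1\wedge\frac{\omega(|u|)}{n}\;.
\]
The upper bound is attained by $\widehat\chi_L(u)$ for a suitable
$L\asymp\omega(|u|)^{1/\alpha}$.
\end{theo}

\begin{theo}\label{theo:density}
Assume~\ref{A:trawl} and~\ref{A:power} with $1<\alpha\leq3$, and let $s,M>0$.
Define $U_n$ by $U_n^{2s+1}\omega(U_n)=n$. Then, as $n\to\infty$,
\[
\inf_{\widetilde g}\ \sup_{\mathcal S(s,M)}\ \E\,\|\widetilde g-g\|^2
\ \asymp\ U_n^{-2s}\ \asymp\
\begin{cases}
n^{-2s/(2s+1+2\alpha/(\alpha-1))}&\text{if }1<\alpha<2\;,\\
(n/\ln^2n)^{-2s/(2s+5)}&\text{if }\alpha=2\;,\\
n^{-2s/(2s+1+2\alpha)}&\text{if }2<\alpha\leq3\;.
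\end{cases}
\]
The upper bound is attained by $\widehat g_{L,U}$ with $U\asymp U_n$ and
$L\asymp\omega(U_n)^{1/\alpha}$.
\end{theo}

These polynomial rates are due to the slow decay of the trawl sequence.
Dependence alone does not produce them.

\begin{theo}\label{theo:exp}
Assume~\ref{A:exp} and let $s,M>0$. Then, as $n\to\infty$,
\[
\inf_{\widetilde g}\ \sup_{\mathcal S(s,M)}\ \E\,\|\widetilde g-g\|^2
\ \asymp\ (\ln n)^{-2s}\;.
\]
The upper bound is attained by $\widehat g_{L,U}$ with
$L=U=\lceil\epsilon\ln n\rceil$, for $\epsilon>0$ small enough.
\end{theo}

The upper bounds are proved in Section~\ref{sec:proof-upper}, and the lower
bounds in Sections~\ref{sec:proof-info} and~\ref{sec:proof-lower}.

\begin{Rem}
The lower bounds hold even if the trawl sequence is known. Each is obtained on a
family of Brownian plus compound Poisson seeds that share the same $\sigma>0$,
the same jump intensity and the same cumulants up to order four.
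\end{Rem}

\begin{Rem}\label{rem:alpha3}
For $\alpha>3$, the proofs give the same lower bounds in terms of $\omega$, and
upper bounds in which $\omega(U)$ is replaced by $U^{4\alpha-6}$. The rates are
thus polynomial for every $\alpha>1$, but for $\alpha>3$ our bounds do not
match. The fastest rate occurs at $\alpha=2$. For smaller $\alpha$ the Gaussian
noise averages out more slowly, and for larger $\alpha$ long pulses are rarer.
\end{Rem}

\subsection{The Brownian component and data driven tuning}\label{sec:adapt}

In this subsection $1<\alpha<2$ and $\tau=\alpha/(\alpha-1)$. Both corollaries
are proved in Section~\ref{sec:proof-cor}. The first one does not require $\nu$
to have a density, so it covers sums of a Brownian and a Poisson seed.

\begin{cor}\label{cor:sigma}
Assume~\ref{A:trawl} and~\ref{A:power} with $1<\alpha<2$, and let $0\leq\rho<2$
and $M>0$. Put $U=n^{1/(4-2\rho+2\tau)}$, $L=\lceil U^{2/(\alpha-1)}\rceil$ and
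\[
\widehat\sigma^2=\frac1U\int_{-U}^U\left(1-\frac{|u|}U\right)
\widehat\chi_L(u)\,\rmd u\;.
\]
Then $\E\,(\widehat\sigma^2-\sigma^2)^2\lesssim n^{-(2-\rho)/(2-\rho+\tau)}$,
uniformly over the seeds of $\mathcal S(M)$ such that
$\int(|x|^\rho\wedge1)\,\nu(\rmd x)\leq M$.
\end{cor}

We do not claim that this rate for $\sigma^2$ is optimal.

We next choose $L$ and $U$ from the data. Let $L_*=\lceil n^{1/4}\rceil$ and
\[
\widehat\alpha=1-\frac{\ln|\widehat C_{L_*}(0)|}{\ln L_*}
\]
if this number is defined and lies in $(1,2)$. Otherwise let
$\widehat\alpha=3/2$. Put $\widehat\tau=\widehat\alpha/(\widehat\alpha-1)$, and
let $\mathcal U$ be the set of powers of two in $[1,n]$. For $U\in\mathcal U$,
let $\widehat L(U)$ be the smallest power of two that is at least
$U^{2/(\widehat\alpha-1)}$, and write
$\widehat g_U=\widehat g_{\widehat L(U),U}$. Define
\begin{align*}
\widehat U_1&=\min\left\{U\in\mathcal U:\ U^{2s+1+2\widehat\tau}\geq n\right\},\\
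\widehat U_2&=\min\left\{U\in\mathcal U:\
\|\widehat g_U-\widehat g_{U'}\|^2\leq\frac{\ln^2n}{n}\,(U')^{1+2\widehat\tau}
\text{ for all }U'\in\mathcal U\text{ with }U'\geq U\right\}.
\end{align*}
The first rule uses $s$ but not the trawl sequence. The second is Lepski's rule
\cite{Lep} and uses only the data.

\begin{cor}\label{cor:adapt}
Assume~\ref{A:trawl} and~\ref{A:power} with $1<\alpha<2$, and let $s,M>0$.
Uniformly over $\mathcal S(s,M)$,
\[
\|\widehat g_{\widehat U_1}-g\|^2=O_\P\left(n^{-2s/(2s+1+2\tau)}\right),\qquad
\|\widehat g_{\widehat U_2}-g\|^2=O_\P\left(n^{-2s/(2s+1+2\tau)}\ln^2n\right).
\]
\end{cor}

\section{Examples of trawl sequences and seeds}\label{sec:examples}

\subsection{Fractional and sampled trawls}

For $0<d<1/2$, \cite[Example~5]{DJLS} gives a decreasing trawl sequence for
which $X$ has the spectral density of an ARFIMA$(0,d,0)$ process; see also
\cite[Section~3.2]{DRR}. It satisfies~\ref{A:power} with $\alpha=2-2d$. The
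degree of ill-posedness in Theorem~\ref{theo:density} is then
$\tau=(2-2d)/(1-2d)$, which increases from $2$ to $\infty$ with $d$.

Consider next a continuous time trawl process \cite{BLSV} with a non-increasing
integrable trawl function $\mathsf a$. Its values at integer times have the law
of~\eqref{eq:trawl} with $a_j=\int_j^{j+1}\mathsf a(t)\,\rmd t$, as one sees by
cutting the plane into vertical strips of width one. The usual choices
$\mathsf a(t)=(1+t/b)^{-\alpha}$ and $\mathsf a(t)=\rme^{-bt}$ lead
to~\ref{A:power} and~\ref{A:exp}, respectively.

\subsection{Seeds with and without a Brownian component}

For a Brownian motion plus a gamma process, $g(x)$ is proportional to
$x\,\rme^{-bx}\1_{\{x>0\}}$. This seed belongs to some $\mathcal S(s,M)$ for
every $s<3/2$. For a Brownian motion plus a compound Poisson process with
Laplace jumps, $g(x)$ is proportional to $x^2\rme^{-b|x|}$, and every $s<7/2$ is
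allowed.

If the seed is integer valued, then $\sigma=0$ and $\nu(\R)\leq1$, so that
$-\mathrm{Re}\,\psi\leq2$. Formula~\eqref{eq:cf} below then gives
$|\varphi_L(u)|\geq\rme^{-24La_0}$, because only intervals with an endpoint in
$W_1$ contribute to it. Fix any $L$ with $C_L>0$. By
Proposition~\ref{prop:risk} and Parseval's identity, the Fourier coefficients of
$\widehat\chi_L$ on $[-\pi,\pi]$ estimate the sequence
$(m^2\nu(\{m\}))_{m\in\Z}$ with squared $\ell^2$ risk $O(1/n)$, however long the
memory.

\section{Interval decomposition and tilted covariances}\label{sec:tools}

By an interval we mean a finite set $I=\{i,\dots,j\}$ of consecutive integers,
with endpoints $i\leq j$ and length $|I|=j-i+1$. Put
\[
p_m=a_{m-1}-a_m\quad(m\geq1)\;,\qquad
Z_I=\gamma_i(a_{j-i})-\gamma_i(a_{j-i+1})\;.
\]
The $Z_I$ are independent, and $Z_I$ has the law of $\gamma(p_{|I|})$. Moreover
$\sum_{I\ni k}p_{|I|}=\sum_mmp_m=\sum_ja_j$ is finite, and telescoping gives
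$X_k=\sum_{I\ni k}Z_I$ in $L^2$.

For a finitely supported $w:\Z\to\R$, write $w(I)=\sum_{k\in I}w(k)$. Then
$w(I)$ is bounded in $I$, $\sum_Ip_{|I|}|w(I)|<\infty$, and
$\sum_kw(k)X_k=\sum_Iw(I)Z_I$. Hence
\begin{equation}\label{eq:cf}
\E\exp\Big(\rmi\sum_kw(k)X_k\Big)=\exp\Big(\sum_Ip_{|I|}\,\psi(w(I))\Big)
\end{equation}
and
\begin{equation}\label{eq:Q}
Q(w):=\var\sum_kw(k)X_k=\sum_Ip_{|I|}\,w(I)^2\;.
\end{equation}
We write $(A,B,Y)=(A_1,B_1,Y_1)$ and denote the corresponding weight functions
by $w_A$, $w_B$ and $w_Y$. By~\eqref{eq:cf}, $\varphi_L$ has no zero, so we can
define $\E_uF=\E[F\rme^{\rmi uY}]/\varphi_L(u)$.

\begin{lem}\label{lem:identity}
Assume~\ref{A:seed} and~\ref{A:trawl}. For all $L\geq1$ and $u\in\R$,
\begin{equation}\label{eq:identity}
\E_u[AB]-\E_uA\;\E_uB=C_L\,\chi(u)\;.
\end{equation}
With $T(x)=\min(x,2L-x)/L$, we have
\begin{equation}\label{eq:CL}
C_L=\sum_{x=0}^{2L}\sum_{y=0}^{2L}T(x)\,T(y)\,p_{3L+y-x}\;.
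\end{equation}
The variables $A$, $B$ and $Y$ are centered, with variances at most $2V_L$, and
\begin{equation}\label{eq:fourth}
0\leq C_L\leq2V_L\;,\qquad \E[A^2B^2]\leq\kappa\,C_L+12\,V_L^2\;.
\end{equation}
\end{lem}

\begin{proof}
Suppose that $w_A(I)w_B(I)\neq0$. Then $I$ meets the union of blocks 1 and 2
without containing it, and the same holds for the union of blocks 4 and 5. Hence
$I$ starts in the first union and ends in the second. It therefore contains
block 3 and misses block 6, so that
\begin{equation}\label{eq:geometry}
w_A(I)\,w_B(I)\neq0\quad\Longrightarrow\quad w_Y(I)=1\;.
\end{equation}
Such an interval has the form $\{1+x,\dots,3L+y\}$ with $0<x,y<2L$, and then
$w_A(I)=T(x)$ and $w_B(I)=T(y)$. Since $C_L=\sum_Ip_{|I|}w_A(I)w_B(I)$, this
proves~\eqref{eq:CL}.

Apply~\eqref{eq:cf} to $w=z_1w_A+uw_Y+z_2w_B$, and take the mixed derivative of
the exponent in $z_1$ and $z_2$ at $z_1=z_2=0$. Termwise differentiation is
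allowed because $|\psi'(z)|\leq|\psi'(0)|+|z|$ and $|\psi''|\leq1$. We obtain
\[
\E_u[AB]-\E_uA\;\E_uB=\sum_Ip_{|I|}\,w_A(I)\,w_B(I)\,\chi\big(u\,w_Y(I)\big)\;,
\]
and~\eqref{eq:identity} follows from~\eqref{eq:geometry}.

The block means have a common expectation, and they are non-negatively
correlated by~\eqref{eq:cov}. This gives the claims on means and variances, and
hence $C_L\leq2V_L$. The joint cumulant of $(A,A,B,B)$ equals
$\kappa\sum_Ip_{|I|}w_A(I)^2w_B(I)^2$. It is at most $\kappa C_L$, because
$0\leq w_A(I)w_B(I)\leq1$. Adding $\var A\,\var B+2C_L^2\leq12V_L^2$ to this
cumulant yields~\eqref{eq:fourth}.
\end{proof}

The sixth block plays no part in~\eqref{eq:identity}. Its role is to make $Y_t$
a contrast, so that long memory does not affect the variance of empirical means.
The next lemma is an instance of Hoeffding's variance drop inequality, see
\cite{MB}.

\begin{lem}\label{lem:variance}
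Assume~\ref{A:seed} and~\ref{A:trawl}. Let $F_t=F(A_t,B_t,Y_t)$ be complex
valued, centered and square integrable. Then
\[
\E\,\Big|\frac1N\sum_{t=1}^NF_t\Big|^2\leq\frac2N\,\E\,|F_1|^2\;.
\]
\end{lem}

\begin{proof}
An interval with no endpoint in $W_t$ either misses $W_t$ or contains it. In
both cases it contributes to none of the contrasts~\eqref{eq:ABY}. Thus $F_t$ is
a function of those $Z_I$ for which $I$ has an endpoint in $W_t$.

Enumerate the intervals as $I_1,I_2,\dots$, let $\mathcal F_m$ be generated by
$Z_{I_1},\dots,Z_{I_m}$, and put
$D_{m,t}=\E[F_t|\mathcal F_m]-\E[F_t|\mathcal F_{m-1}]$. By independence,
$D_{m,t}=0$ unless $I_m$ has an endpoint in $W_t$. For each $m$ this leaves at
most two values of $t$. By orthogonality of martingale differences and
stationarity,
\[
\E\,\Big|\sum_tF_t\Big|^2=\sum_m\E\,\Big|\sum_tD_{m,t}\Big|^2
\leq2\sum_t\sum_m\E\,|D_{m,t}|^2=2N\,\E\,|F_1|^2\;.\qedhere
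\]
\end{proof}

Under~\ref{A:power}, define for $x\geq1$
\[
v(x)=\begin{cases}
x^{1-\alpha}&\text{if }1<\alpha<2\;,\\
(1+\ln x)/x&\text{if }\alpha=2\;,\\
1/x&\text{if }\alpha>2\;.
\end{cases}
\]
The function $v$ decreases from $1$ to $0$, and $x\mapsto xv(x)$ is
non-decreasing. With $\eta=\frac12\min(\alpha-1,\frac12)$, we have
\begin{equation}\label{eq:v}
v(x)/v(y)\gtrsim(y/x)^{2\eta}\;,\qquad1\leq x\leq y\;.
\end{equation}
For $U\geq1$, let $L(U)$ be the smallest $L\in\{1,2,4,\dots\}$ such that
$U^2v(L)\leq1$. Since $v(2x)\geq v(x)/2$, we get
\begin{equation}\label{eq:LU}
\tfrac12\leq U^2\,v(L(U))\leq1\;,\qquad L(U)^\alpha\asymp\omega(U)\;.
\end{equation}

\begin{lem}\label{lem:sizes}
Under~\ref{A:trawl} and~\ref{A:power}, we have $V_L\lesssim v(L)$, and there is
an integer $L_0$ such that $C_L\asymp L^{1-\alpha}$ for $L\geq L_0$.
Under~\ref{A:exp}, we have $V_L\lesssim1/L$ and $C_L\gtrsim\rme^{-3bL}$.
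\end{lem}

\begin{proof}
The bounds on $V_L$ follow from $V_L\leq2L^{-1}\sum_{k=0}^{L-1}r(k)$
and~\eqref{eq:cov}. In~\eqref{eq:CL} we have $\sum_xT(x)=L$, and the non-zero
terms have $3L+y-x>L$. Hence $C_L\leq La_L$. For a lower bound, keep only the
terms with $|x-L|\leq L/4$ and $0\leq y-x\leq L/2$. There are at least $L/4$
such values of $x$, and $T(x)T(y)\geq1/16$ for these terms. Thus
\[
C_L\geq\frac L{64}\left(a_{3L-1}-a_{3L+\lfloor L/2\rfloor}\right),
\]
which gives the remaining claims.
\end{proof}

The last lemma of this section will tell us how much Gaussian noise can be
assigned to the pulses of a given length. Its proof is a dyadic decomposition of
Rademacher--Menshov type.

\begin{lem}\label{lem:maximal}
Assume~\ref{A:trawl} and~\ref{A:power}. For $\ell\in\{1,2,4,\dots\}$ and
$j\in\Z$, let $\mathcal I_{\ell,j}$ be the set of intervals $I$ with
$\ell/2<|I|\leq\ell$ and $j\ell<\min I\leq(j+1)\ell$. Then, uniformly in $\ell$
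and in the finitely supported function $w$,
\[
\sum_{j\in\Z}\ \max_{I\in\mathcal I_{\ell,j}}w(I)^2\lesssim\frac{Q(w)}{v(\ell)}\;.
\]
\end{lem}

\begin{proof}
For $q\geq1$, let $w_q(x)=q^{-1}w(\{x,\dots,x+q-1\})$. We first show that
\begin{equation}\label{eq:moving}
q\,\|w_q\|^2\lesssim Q(w)/v(q)\;.
\end{equation}
By~\eqref{eq:Q} and Parseval's identity,
\[
Q(w)=\sum_{m\geq1}m^2p_m\|w_m\|^2\;,\qquad
\|w_m\|^2=\frac1{2\pi}\int_{-\pi}^\pi
\Big|\sum_kw(k)\rme^{\rmi k\lambda}\Big|^2F_m(\lambda)\,\rmd\lambda\;,
\]
where $F_m(\lambda)=\sin^2(m\lambda/2)/(m\sin(\lambda/2))^2$. Put
$z=\pi/|\lambda|\geq1$. Then $F_m(\lambda)\geq4/\pi^2$ for $m\leq z$, and
$F_q(\lambda)\leq1\wedge(z/q)^2$. For $z$ large,
\[
\sum_{z/2<m\leq z}m^2p_m\geq\frac{z^2}4
\left(a_{\lfloor z/2\rfloor}-a_{\lfloor z\rfloor}\right)\gtrsim z^{2-\alpha}\;.
\]
Together with $p_1>0$, this gives $\sum_{m\leq z}m^2p_m\gtrsim zv(z)$ for all
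$z\geq1$. (For $\alpha=2$, add the bounds obtained for $z,z/2,z/4,\dots$) By the
monotonicity of $v(x)$ and $xv(x)$,
\[
\sum_mm^2p_mF_m(\lambda)\gtrsim z\,v(z)\geq q\,v(q)\left(1\wedge(z/q)^2\right)
\geq q\,v(q)\,F_q(\lambda)\;.
\]
Integrating this inequality proves~\eqref{eq:moving}.

From now on $q$ runs over powers of two. We have
\[
w=w_\ell+\sum_{q<\ell}(w_q-w_{2q})\;,\qquad
w_q(x)-w_{2q}(x)=\tfrac12\big(w_q(x)-w_q(x+q)\big)\;.
\]
Summing over $I=\{i,\dots,i'\}\in\mathcal I_{\ell,j}$ gives
\[
w(I)=\sum_{x\in I}w_\ell(x)+\frac12\sum_{q<\ell}
\Big(\sum_{x=i}^{i+q-1}w_q(x)-\sum_{x=i'+1}^{i'+q}w_q(x)\Big)\;.
\]
All the indices $x$ lie in $(j\ell,(j+3)\ell]$, so the Cauchy--Schwarz
inequality yields
\[
|w(I)|\leq\sum_{q\leq\ell}\sqrt q\;\|w_q\1_{(j\ell,(j+3)\ell]}\|\;.
\]
Using Minkowski's inequality in $j$, then~\eqref{eq:moving} and~\eqref{eq:v}, we
conclude that
\[
\Big(\sum_j\max_{I\in\mathcal I_{\ell,j}}w(I)^2\Big)^{1/2}
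\leq\sum_{q\leq\ell}\sqrt{3q}\,\|w_q\|
\lesssim\sum_{q\leq\ell}\sqrt{\frac{Q(w)}{v(q)}}
\lesssim\sqrt{\frac{Q(w)}{v(\ell)}}\;.\qedhere
\]
\end{proof}

\section{Proofs}\label{sec:proofs}

\subsection{The general risk bound}\label{sec:proof-risk}

\begin{proof}[Proof of Proposition~\ref{prop:risk}]
All implied constants in this proof are absolute. Since
$-\mathrm{Re}\,\psi(z)\leq z^2/2$, formula~\eqref{eq:cf} gives
$|\varphi_L(u)|\geq\exp(-u^2\var(Y)/2)\geq\rme^{-u^2V_L}$.

Put $R=1/|\varphi_L(u)|\geq1$ and $S^2=\kappa C_L+V_L^2$. By~\eqref{eq:fourth},
$S^2/C_L^2\geq1/4$. The risk bound is therefore trivial if $n<6L$, and we may
assume that $N\geq1$, in which case $N\geq n/(12L)$. Define
\[
H_t=\frac{\rme^{\rmi uY_t}}{\varphi_L(u)}\;,\qquad
A'_t=A_t-\E_uA\;,\qquad B'_t=B_t-\E_uB\;,\qquad D=C_L\,\chi(u)\;.
\]
A bar will denote the empirical mean over $t=1,\dots,N$. Adding constants to
$A_t$ and $B_t$ does not change $\widehat C_L(u)$. Hence, if $\overline H\neq0$,
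\begin{equation}\label{eq:expansion}
\widehat C_L(u)-D=\frac{\overline{(A'B'-D)H}}{\overline H}
-\frac{\overline{A'H}\cdot\overline{B'H}}{\big(\overline H\big)^2}\;.
\end{equation}
The variables $H_t-1$, $A'_tH_t$, $B'_tH_t$ and $(A'_tB'_t-D)H_t$ are centered,
the last one by~\eqref{eq:identity}. We have $|H_t|=R$, $|D|\leq2V_L$ and
$|\E_uA|\vee|\E_uB|\leq R\sqrt{2V_L}$. Lemma~\ref{lem:variance}
and~\eqref{eq:fourth} then give
\begin{gather*}
\E\,\big|\overline H-1\big|^2\lesssim\frac{R^2}N\;,\qquad
\E\,\big|\overline{A'H}\big|^2+\E\,\big|\overline{B'H}\big|^2
\lesssim\frac{R^4V_L}N\;,\\
\E\,\big|\overline{(A'B'-D)H}\big|^2\lesssim\frac{R^6S^2}N\;.
\end{gather*}
Let $\Omega_u$ be the event on which $|\overline H-1|\leq1/2$ and
$|\overline{B'H}|^2\leq V_L$. On $\Omega_u$, the right-hand side
of~\eqref{eq:expansion} is at most
$2|\overline{(A'B'-D)H}|+4\sqrt{V_L}\,|\overline{A'H}|$ in modulus. With
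Chebyshev's inequality, we obtain
\begin{equation}\label{eq:good}
\P(\Omega_u^c)\lesssim\frac{R^4}N\;,\qquad
\E\left[|\widehat C_L(u)-C_L\chi(u)|^2\,\1_{\Omega_u}\right]
\lesssim\frac{R^6S^2}N\;.
\end{equation}
These bounds also hold at $u=0$, with $R=1$. In particular,
\begin{equation}\label{eq:denominator}
\P\left(|\widehat C_L(0)-C_L|>C_L/2\right)\lesssim\frac{S^2}{N\,C_L^2}\;.
\end{equation}
Recall that $|\chi(u)|\leq1$ and that $\Pi$ is a contraction. On the event
$\Omega_u\cap\Omega_0\cap\{|\widehat C_L(0)-C_L|\leq C_L/2\}$, we thus have
\[
|\widehat\chi_L(u)-\chi(u)|\leq\frac2{C_L}
\left(|\widehat C_L(u)-C_L\chi(u)|+|\widehat C_L(0)-C_L|\right).
\]
Outside this event the error is at most $2$. By~\eqref{eq:good}
and~\eqref{eq:denominator}, the risk is $\lesssim R^6S^2/(NC_L^2)$, as claimed.
\end{proof}

\subsection{Upper bounds}\label{sec:proof-upper}

\begin{proof}[Proof of the upper bounds in
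Theorems~\ref{theo:chi}--\ref{theo:exp}]
Assume~\ref{A:power}. Let $U\geq1$, and let $L\geq L_0$ satisfy
$L\asymp L(U)$. By Lemma~\ref{lem:sizes} and~\eqref{eq:LU}, $u^2V_L\lesssim1$
for $|u|\leq2U$. Proposition~\ref{prop:risk} gives, uniformly over
$\mathcal S(M)$,
\[
\Delta:=\sup_{|u|\leq2U}\E\,|\widehat\chi_L(u)-\chi(u)|^2
\lesssim\frac{L^\alpha}n\left(1+v(L)^2L^{\alpha-1}\right).
\]
For $\alpha\leq3$ the last factor is bounded, so that
\begin{equation}\label{eq:Delta}
\Delta\lesssim\omega(U)/n\;.
\end{equation}
For $\alpha>3$ we get $\Delta\lesssim L^{2\alpha-3}/n\asymp U^{4\alpha-6}/n$, as
stated in Remark~\ref{rem:alpha3}. Since the error never exceeds $2$, the choice
$U=|u|$ and $L=L_0\vee L(U)$ proves the upper bound of Theorem~\ref{theo:chi}.

On $\mathcal S(s,M)$ we have $\chi=\sigma^2+g^*$. By Jensen's inequality,
\[
\E\,(\widetilde\sigma^2-\sigma^2)^2\leq2\Delta+\frac2U\int_U^{2U}|g^*(u)|^2\rmd u
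\leq2\Delta+2M\,U^{-2s-1}\;.
\]
Plancherel's identity then gives, for any $L$ and any $U\geq1$,
\begin{equation}\label{eq:mise}
2\pi\,\E\,\|\widehat g_{L,U}-g\|^2
\leq M\,U^{-2s}+4U\Delta+4U\,\E\,(\widetilde\sigma^2-\sigma^2)^2
\lesssim U^{-2s}+U\Delta\;.
\end{equation}
With~\eqref{eq:Delta} and $U\asymp U_n$, this is the upper bound of
Theorem~\ref{theo:density}.

Under~\ref{A:exp}, take $L=U=\lceil\epsilon\ln n\rceil$. By
Lemma~\ref{lem:sizes} and Proposition~\ref{prop:risk},
$\Delta\lesssim\rme^{C'L}/n$, where $C'$ depends only on the trawl sequence. If
$\epsilon\leq1/(2C')$, then $\Delta\lesssim n^{-1/2}$, and~\eqref{eq:mise} gives
the upper bound of Theorem~\ref{theo:exp}.
\end{proof}

\subsection{An information bound}\label{sec:proof-info}

Let $\mu$ be the probability density proportional to $(1+x^2)^{-3}$. For
$U\geq1$ and $0<\varepsilon\leq1$, let $\mathcal H(U,\varepsilon)$ be the set of
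real Schwartz functions $h$ such that
\[
|h|\leq\varepsilon\mu\qquad\text{and}\qquad h^*=0\ \text{ on }(-U/2,U/2)\;.
\]
All the moments of such an $h$ vanish. Hence $\mu+h$ is a probability density
with the same first four moments as $\mu$.

Fix $\beta>0$ so small that $\sigma^2:=1-\beta\int x^2\mu(x)\,\rmd x$ is
positive and $\beta\int x^4\mu(x)\,\rmd x\leq M$. Consider the seed obtained by
adding a Brownian motion of variance $\sigma^2$ and an independent compound
Poisson process with intensity $\beta$ and jump density $\mu+h$. It belongs to
$\mathcal S(M)$, and its function $g$ is
\begin{equation}\label{eq:gh}
g_h(x)=\beta\,x^2\,\big(\mu(x)+h(x)\big)\;.
\end{equation}
Let $P_h$ be the law of $(X_1,\dots,X_n)$ for this seed, and let $\KL$ denote
the Kullback--Leibler divergence. Constants may now also depend on $\beta$.

\begin{prop}\label{prop:info}
Let $h\in\mathcal H(U,\varepsilon)$. Under~\ref{A:trawl} and~\ref{A:power}, for
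any $\alpha>1$,
\[
\KL(P_h,P_0)\lesssim\varepsilon^2\left(1+\frac n{\omega(U)}\right).
\]
Under~\ref{A:exp}, $\KL(P_h,P_0)\lesssim\varepsilon^2\,n\,\rme^{-c_0U}$ for some
constant $c_0>0$.
\end{prop}

We first treat a single jump observed with Gaussian noise. Let
$\mathcal N_\theta$ be the centered normal law with variance $\theta\geq0$.

\begin{lem}\label{lem:one-jump}
For $h\in\mathcal H(U,\varepsilon)$ and $0\leq\theta\leq1$,
\[
\KL\big((\mu+h)*\mathcal N_\theta,\ \mu*\mathcal N_\theta\big)
\lesssim\varepsilon^2\,\rme^{-\theta U^2/8}\;,
\]
with an absolute constant.
\end{lem}

\begin{proof}
We have $\mu(x-y)\gtrsim\mu(x)$ for $|y|\leq1$, and
$\mathcal N_\theta([-1,1])\geq1/2$. Hence $\mu*\mathcal N_\theta\gtrsim\mu$.
Bounding $\KL$ by the chi-square divergence and using Plancherel's identity, we
see that the left-hand side is at most a constant times
\[
\int(1+x^6)\,(h*\mathcal N_\theta)(x)^2\,\rmd x
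=\frac1{2\pi}\sum_{m\in\{0,3\}}\int
\left|\partial_u^m\big(h^*(u)\,\rme^{-\theta u^2/2}\big)\right|^2\rmd u\;.
\]
For $m\leq3$ and $\theta\leq1$, we have
$|\partial_u^m\rme^{-\theta u^2/2}|\lesssim\rme^{-\theta u^2/4}$. Moreover $h^*$
and its derivatives vanish for $|u|<U/2$. By Leibniz's rule, the last display is
at most a constant times
\[
\rme^{-\theta U^2/8}\sum_{m=0}^3\|\partial^mh^*\|^2
\lesssim\rme^{-\theta U^2/8}\int(1+x^2)^3\,h(x)^2\,\rmd x
\lesssim\varepsilon^2\,\rme^{-\theta U^2/8}\;.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:info}]
\textbf{Step 1: sharing out the Gaussian part.}
Split each $Z_I$ into its Gaussian and compound Poisson parts. On
$\{1,\dots,n\}$ this gives
\[
X=G+\sum_i\xi_i\,\1_{I_i}\;,
\]
where the following three objects are independent. The vector $G$ is centered
Gaussian, with $\var\sum_kw(k)G_k=\sigma^2Q(w)$. The \emph{pulses} $I_i$ are the
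points, counted with multiplicity, of a Poisson process with intensity
$\beta p_{|I|}$ on the set of intervals that meet $\{1,\dots,n\}$. The heights
$\xi_i$ are i.i.d.\ with density $\mu+h$. The expected number of pulses of
length $m$ is at most $\beta(n+m)p_m$, so there are finitely many pulses.

Let $\theta_i\in[0,1]$ be numbers that depend only on the family of pulses. We
call them \emph{admissible} if
\begin{equation}\label{eq:admissible}
\sum_i\theta_i\,w(I_i)^2\leq\sigma^2Q(w)\qquad
\text{for all finitely supported }w\;.
\end{equation}
In that case, given the pulses, there is a centered Gaussian vector $G'$ on
$\{1,\dots,n\}$ whose covariance form is $\sigma^2Q(w)-\sum_i\theta_iw(I_i)^2$.
Let $\xi'_i$ be standard normal variables, with $G'$, the $\xi_i$ and the
$\xi_i'$ conditionally independent. Given the pulses, $X$ has the same law as
\[
G'+\sum_i\big(\xi_i+\sqrt{\theta_i}\,\xi'_i\big)\1_{I_i}\;.
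\]
The joint law of the pulses and $G'$ does not depend on $h$. Revealing them,
together with all the variables $\xi_i+\sqrt{\theta_i}\,\xi'_i$, can only
increase the divergence. The chain rule and Lemma~\ref{lem:one-jump} therefore
give
\begin{equation}\label{eq:KL}
\KL(P_h,P_0)\lesssim\varepsilon^2\;\E\sum_i\rme^{-\theta_iU^2/8}
\end{equation}
for every admissible choice.

\medskip\noindent\textbf{Step 2: power decay.}
Let $L=L(U)$. Set $\theta_i=0$ if $|I_i|>L$. The contribution of these pulses to
the expectation in~\eqref{eq:KL} is at most
\begin{equation}\label{eq:long}
\beta\sum_{m>L}(n+m)\,p_m\lesssim n\,L^{-\alpha}+1\;.
\end{equation}
Every other pulse belongs to exactly one of the sets $\mathcal I_{\ell,j}$ of
Lemma~\ref{lem:maximal}, where $\ell\leq L$ is a power of two. Let $N_{\ell,j}$
be the number of pulses in $\mathcal I_{\ell,j}$. For a constant $c_1\in(0,1]$,
set
\[
\theta_i=c_1\,\frac{\sqrt{v(\ell)\,v(L)}}{N_{\ell,j}}\qquad
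\text{if }I_i\in\mathcal I_{\ell,j}\;.
\]
By Lemma~\ref{lem:maximal} and~\eqref{eq:v},
\[
\sum_i\theta_i\,w(I_i)^2
\leq c_1\sum_{\ell\leq L}\sqrt{v(\ell)v(L)}\,
\sum_j\max_{I\in\mathcal I_{\ell,j}}w(I)^2
\lesssim c_1\,Q(w)\sum_{\ell\leq L}\sqrt{\frac{v(L)}{v(\ell)}}
\lesssim c_1\,Q(w)\;.
\]
We can thus fix $c_1$, independently of $n$, $U$ and the pulses, so
that~\eqref{eq:admissible} holds.

By~\eqref{eq:LU} and~\eqref{eq:v}, we have
$\theta_iU^2\gtrsim(L/\ell)^\eta/N_{\ell,j}$ when $I_i\in\mathcal I_{\ell,j}$.
Fix an integer $q>\alpha/\eta$. Since $\rme^{-x}\leq q!\,x^{-q}$,
\[
\sum_{i:\,I_i\in\mathcal I_{\ell,j}}\rme^{-\theta_iU^2/8}
\lesssim(\ell/L)^{q\eta}\,N_{\ell,j}^{q+1}\;.
\]
The variable $N_{\ell,j}$ is Poisson, with mean at most
$\beta\,\ell\,a_{\lfloor\ell/2\rfloor}\lesssim1$. Hence
$\E\,N_{\ell,j}^{q+1}\lesssim\E\,N_{\ell,j}$. Moreover
$\sum_j\E\,N_{\ell,j}\lesssim(n+\ell)\,\ell^{-\alpha}$. The contribution of the
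pulses of length at most $L$ is therefore bounded by a constant times
\[
\sum_{\ell\leq L}(\ell/L)^{q\eta}\,(n+\ell)\,\ell^{-\alpha}
\lesssim(n+L)\,L^{-\alpha}\leq n\,L^{-\alpha}+1\;.
\]
With~\eqref{eq:KL}, \eqref{eq:long} and~\eqref{eq:LU}, this proves the first
claim.

\medskip\noindent\textbf{Step 3: exponential decay.}
Let $m(x)$ be the number of pulses that contain $x\in\Z$, and put
\[
T_i=\sum_{x\in I_i}m(x)=\sum_{i'}|I_i\cap I_{i'}|\geq1\;.
\]
By the Cauchy--Schwarz inequality, $w(I_i)^2\leq T_i\sum_{x\in I_i}w(x)^2/m(x)$.
Summing over $i$ gives $\sum_iw(I_i)^2/T_i\leq\|w\|^2\leq Q(w)/p_1$. The numbers
$\theta_i=\sigma^2(p_1\wedge1)/T_i$ are thus admissible.

Let $0<y\leq b/2$. By the inequality of arithmetic and geometric means,
$\theta_iU^2/8+yT_i\geq c_0U$, with $c_0=(y\sigma^2(p_1\wedge1)/2)^{1/2}$. In
view of~\eqref{eq:KL}, it remains to show that $\E\sum_i\rme^{yT_i}\lesssim n$
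for some such $y$. Mecke's formula and the exponential formula for Poisson
processes give
\[
\E\sum_i\rme^{yT_i}\leq\sum_{I\cap[1,n]\neq\emptyset}\beta\,p_{|I|}
\exp\Big(y|I|+\beta\sum_Jp_{|J|}\big(\rme^{y|I\cap J|}-1\big)\Big)\;,
\]
where $J$ runs over all intervals. The inner sum is at most
\[
y\sum_Jp_{|J|}\,|I\cap J|\,\rme^{y|J|}
\leq y\,|I|\sum_{m\geq1}m\,p_m\,\rme^{bm/2}\;.
\]
The exponent is therefore at most $C''y|I|$, where $C''$ does not depend on $y$.
If $C''y\leq b/2$, we obtain
$\E\sum_i\rme^{yT_i}\leq\beta\sum_m(n+m)\,p_m\,\rme^{bm/2}\lesssim n$.
\end{proof}

\subsection{Lower bounds}\label{sec:proof-lower}

We use two standard facts \cite[Theorems~2.2 and~2.5]{Tsy}. Consider laws
$P^{(0)},\dots,P^{(J)}$ whose parameters are at mutual distances at least
$\delta$. The minimax squared risk is bounded below by an absolute constant
times $\delta^2$ in each of the following cases:
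\begin{enumerate}[label=(\roman*)]
\item\label{it:two} $J=1$ and $\KL(P^{(1)},P^{(0)})\leq1$;
\item\label{it:many} $J\geq2$ and
$\KL(P^{(j)},P^{(0)})\leq\frac1{10}\ln J$ for all $j$.
\end{enumerate}

\begin{proof}[Proof of the lower bound in Theorem~\ref{theo:chi}]
Fix a real even Schwartz function $\zeta$ such that $\zeta^*$ is supported in
$[-1/2,1/2]$, $(\zeta^*)''(0)\neq0$ and $|\zeta|\leq\mu$. Let $U=|u|\geq1$ and
$h(x)=\varepsilon\cos(ux)\,\zeta(x)$. Then
\[
h^*(z)=\frac\varepsilon2\big(\zeta^*(z-u)+\zeta^*(z+u)\big)\;,
\]
so that $h\in\mathcal H(U,\varepsilon)$. By~\eqref{eq:gh}, the values of
$\chi(u)$ under $P_h$ and $P_0$ are at distance
\[
\beta\,|(h^*)''(u)|=\frac{\beta\varepsilon}2\,|(\zeta^*)''(0)|\;.
\]
Take $\varepsilon^2=c_2\,(1\wedge(\omega(U)/n))$. If the constant $c_2$ is small
enough, Proposition~\ref{prop:info} gives $\KL(P_h,P_0)\leq1$, and we conclude
by~\ref{it:two}.
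\end{proof}

\begin{proof}[Proof of the lower bounds in Theorems~\ref{theo:density}
and~\ref{theo:exp}]
Now let $\zeta$ be a Meyer wavelet \cite{Mey}. It is a real Schwartz function,
its integer translates are orthonormal, and $\zeta^*$ is supported in
$\{2\pi/3\leq|z|\leq8\pi/3\}$. For an integer $U\geq8$ and $e\in\{0,1\}^U$, put
\[
h_e(x)=c_3\,U^{-s}\sum_{j=1}^Ue_j\,\zeta(Ux-U-j)\;.
\]
The rapid decay of $\zeta$ implies that
\begin{equation}\label{eq:local}
\sum_{j=1}^U|\zeta(Ux-U-j)|\lesssim\big(1+U\,\mathrm{dist}(x,[1,2])\big)^{-6}\;.
\end{equation}
We can therefore fix $c_3>0$, independently of $U$, so that
$|h_e|\leq U^{-s}\mu$. Since $h_e^*$ is supported in
$\{2\pi U/3\leq|z|\leq8\pi U/3\}$, we have $h_e\in\mathcal H(U,U^{-s})$.

The Fourier transform of $x^2h_e(x)$ is supported in the same set, and
$\|x^2h_e\|\lesssim U^{-s}$. The Sobolev norm of order $s$ of $x^2h_e(x)$ is
thus bounded uniformly in $U$ and $e$. The function $x^2\mu(x)$ has finite
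Sobolev norms of every order. Hence, if $\beta$ is small enough in terms of $s$
and $M$, all the corresponding seeds belong to $\mathcal S(s,M)$.

By the Varshamov--Gilbert bound \cite[Lemma~2.9]{Tsy}, there are vectors
$e^{(0)}=0,e^{(1)},\dots,e^{(J)}$, with $J\geq2^{U/8}$, any two of which differ
in at least $U/8$ coordinates. For two of them, $e$ and $e'$, orthonormality
gives $\|h_e-h_{e'}\|^2\geq c_3^2U^{-2s}/8$. By~\eqref{eq:local}, the interval
$[-1/2,1/2]$ contributes only $O(U^{-2s-12})$ to this squared norm. It follows
from~\eqref{eq:gh} that, for $U$ large,
\[
\|g_{h_e}-g_{h_{e'}}\|^2\gtrsim U^{-2s}\;.
\]

Under~\ref{A:power}, take $U=\lceil c_4U_n\rceil$ with $c_4\geq1$. Then
$n/\omega(U)\leq U_n^{2s+1}\leq(U/c_4)^{2s+1}$, and Proposition~\ref{prop:info}
gives
\[
\KL(P_{h_e},P_0)\lesssim1+c_4^{-2s-1}\,U\;.
\]
Under~\ref{A:exp}, take $U=\lceil c_0^{-1}\ln n\rceil$, so that
$\KL(P_{h_e},P_0)\lesssim1$. In both cases, with $c_4$ a large enough constant,
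the divergences are at most $\frac1{10}\ln J$ for $n$ large. By~\ref{it:many},
the minimax risk is $\gtrsim U^{-2s}$. This is the claimed order in each
theorem.
\end{proof}

\subsection{Proofs of the corollaries}\label{sec:proof-cor}

\begin{proof}[Proof of Corollary~\ref{cor:sigma}]
The error is bounded, so we may assume that $n$ is large enough to have $U\geq2$
and $L\geq L_0$. The weight $U^{-1}(1-|u|/U)$ is a probability density on
$[-U,U]$, and
\[
\frac1U\int_{-U}^U\left(1-\frac{|u|}U\right)\chi(u)\,\rmd u
=\sigma^2+\frac4{U^2}\int\sin^2(Ux/2)\,\nu(\rmd x)\;.
\]
Since $x^2\wedge(4/U^2)\leq(2/U)^{2-\rho}(|x|^\rho\wedge1)$, the last term is at
most $M(2/U)^{2-\rho}$. Jensen's inequality and~\eqref{eq:Delta} give
$\E\,(\widehat\sigma^2-\sigma^2)^2\lesssim U^{2\rho-4}+U^{2\tau}/n$. For the
chosen $U$, both terms have the stated order.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:adapt}]
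Let $E_n$ be the event $\{|\widehat C_{L_*}(0)-C_{L_*}|\leq C_{L_*}/2\}$.
By~\eqref{eq:denominator} and Lemma~\ref{lem:sizes},
$\P(E_n^c)\lesssim L_*^\alpha/n\lesssim n^{-1/2}$. Since
$C_{L_*}\asymp L_*^{1-\alpha}$, we have $|\widehat\alpha-\alpha|\lesssim1/\ln n$
on $E_n$, for $n$ large.

It follows that, on $E_n$ and uniformly in $U\in\mathcal U$, we have
$U^{2\widehat\tau}\asymp U^{2\tau}$ and $\widehat L(U)\asymp L(U)$. Being a
power of two, $\widehat L(U)$ then lies in a deterministic set of bounded
cardinality. Summing~\eqref{eq:mise} over this set and using~\eqref{eq:Delta},
we obtain, for all $U\in\mathcal U$ larger than a constant,
\begin{equation}\label{eq:adapt}
\E\left[\|\widehat g_U-g\|^2\,\1_{E_n}\right]\lesssim U^{-2s}+U^{1+2\tau}/n\;.
\end{equation}
In the same way, on $E_n$, the cut-off $\widehat U_1$ lies in a deterministic
set of bounded cardinality whose elements are of order $U_n$.
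Summing~\eqref{eq:adapt} over this set proves the first claim.

Let $U_*$ be the smallest element of $\mathcal U$ with $U_*\geq U_n$, and put
$\delta(U)^2=U^{1+2\widehat\tau}(\ln^2n)/n$. For $U\geq U_*$, the right-hand
side of~\eqref{eq:adapt} is at most $2U^{1+2\tau}/n$. The set $\mathcal U$ has
$O(\ln n)$ elements. By Markov's inequality, with probability $1-O(1/\ln n)$,
the event $E_n$ occurs and
\[
\|\widehat g_U-g\|\leq\delta(U)/2\qquad
\text{for all }U\in\mathcal U\text{ with }U\geq U_*\;.
\]
Since $\delta$ is increasing, $U_*$ then satisfies the condition that defines
$\widehat U_2$. Hence $\widehat U_2\leq U_*$ and
\[
\|\widehat g_{\widehat U_2}-g\|
\leq\|\widehat g_{\widehat U_2}-\widehat g_{U_*}\|+\|\widehat g_{U_*}-g\|
\leq\tfrac32\,\delta(U_*)\lesssim U_n^{-s}\ln n\;.\qedhere
\]
\end{proof}

\section{Conclusion}\label{sec:conclusion}

For L\'evy seeds with a bounded fourth cumulant and monotone trawls with power
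decay, the canonical measure of the seed can be estimated at polynomial rates,
even when the seed has a Brownian component. We have found the exact minimax
orders for $1<\alpha\leq3$, which includes the whole long range dependent range,
and for exponential trawls. Three questions remain open here. Our upper and
lower bounds differ when $\alpha>3$. The optimal rate for $\sigma^2$ alone is
not determined. Finally, identity~\eqref{eq:identity} relies on independent
increments and on the monotonicity of the trawl. The mixed Poisson and binomial
seeds and the non-monotone sequences considered in \cite{DRR} would need an
approximate version of it.

\end{document}
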